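# Tight bounds on the number of trials for univariate constrained twice-differentiable NLP problems without a local optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract** Chang, Park and Lee used a difference of convex underestimator and a convex cut function to remove the local optimizer from the αBB algorithm. In this paper, the number of trial points needed after this removal is determined up to absolute constants, for feasible univariate problems with fixed convexification parameters. Let $m$ bound the size of the smallest αBB partition that proves accuracy $\epsilon$. Let $\kappa\ge1$ bound, relative to those parameters, the curvature that αBB leaves unrestricted, and let $R=\Delta x/(m\sqrt\epsilon)$, where $\Delta x$ is the length of the domain. For $R\ge 1$ and $m$ above an absolute constant, the optimal worst-case number of trials has order $m\log(1+\min\{\kappa,R\})+\log\kappa$ without constraints. Any positive number of constraints adds $m\log\log(2+R)$. The lower bounds hold for randomized algorithms that observe derivatives of all orders. They are attained, without knowledge of $m$ or $\kappa$, by the method of Chang, Park and Lee, modified to stop on the optimality gap and to generate all cuts at every trial. In contrast, $O(m)$ calls of an exact local optimizer solve an unconstrained problem, or verify the lower bound of a constrained problem whose optimal value is given.

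**Keywords** Global optimization · Difference of convex underestimator · Convex cut function · αBB · Complexity lower bound

## 1 Introduction

The problem considered in this paper is

$$\min f(x)\quad\text{subject to}\quad g_j(x)\ge0,\ \ j=1,\dots,J,\qquad x\in X=[x_{\rm L},x_{\rm U}].\tag{1}$$

It is assumed to be feasible, and $J=0$ is allowed. The functions are twice differentiable, with

$$-2\alpha\le f''\le2\kappa\alpha,\qquad -2\kappa\alpha_j\le g_j''\le2\alpha_j.\tag{2}$$

The constants $\alpha,\alpha_j>0$ are known and are kept fixed on all subintervals. The number $\kappa\ge1$ may be large and need not be known.

Two kinds of methods use the constants $\alpha$ and $\alpha_j$. The αBB algorithm (Androulakis et al. 1995; Adjiman et al. 1998) partitions $X$ and calls a local optimizer for a convex relaxation on each subinterval. Chang et al. (2007) avoid these calls. They bound $f$ by a difference of convex underestimator (DCU), which is an envelope of tangent parabolas as in Breiman and Cutler (1993), and they remove infeasible points by a convex cut function (CCF). Only *trials*, that is, evaluations of the functions and their derivatives at single points, are required. They derive linear convergence near a nondegenerate unconstrained optimum and quadratic convergence to a simple zero of a constraint. This leaves open how many trials replace one call of the local optimizer, and whether another method could do with substantially fewer.

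For Lipschitz functions, comparisons with a best possible cover are classical. Following Danilin (1971), Hansen et al. (1991) proved that the algorithm of Pijavskii (1972) needs at most $4n_B+1$ trials, where $n_B$ is the size of the best cover. Ellaia et al. (2012) obtained a constant factor for interpolating parabolas, which use the curvature bound opposite to that of αBB. Bachoc et al. (2021) and Zhao (2026) gave instance-dependent bounds for multivariate Lipschitz functions. Unbounded factors are known for nearest points on Lipschitz curves (Baran and Demaine 2005) and for the approximation of convex curves (Daskalakis et al. 2016).

For tangent underestimators, Rote (1992) and Pirani (2026) bound the number of cuts in terms of the accuracy and global data of the functions. Wechsung et al. (2014) estimate the number of branch-and-bound boxes near a nondegenerate minimizer. Wang et al. (2027) determine the deterministic minimax rates for locating one root of a monotone concave function. None of these results compares the number of trials with the smallest αBB partition of the given problem.

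In this study, that comparison is made, with matching upper and lower bounds. Suppose that $m$ subintervals suffice for αBB at accuracy $\epsilon$, and put $\Delta x=x_{\rm U}-x_{\rm L}$ and $R=\Delta x/(m\sqrt\epsilon)$. When $m$ exceeds an absolute constant and $R\ge\kappa$, the optimal worst-case number of trials per subinterval has order

$$\log(1+\kappa)\quad\text{for }J=0,\qquad\qquad\log(1+\kappa)+\log\log(2+R)\quad\text{for }J\ge1 .$$

The range $1\le R<\kappa$ is settled as well. The upper bound is attained by the DCU and CCF, provided that the method stops on the optimality gap and generates all cuts at each trial. It needs no nondegeneracy assumption or constraint qualification, and it does not grow with $J$.

Two known ideas enter the proofs. The product of a value and a slope is used as a potential, as in the analysis of Newton's method by Radzik (1992). A point is hidden in nested intervals, as in Nemirovski and Yudin (1983), and the revealed signs are counted in the spirit of Braun et al. (2017). The work here is to tie both ideas to the αBB partition.

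In Sect. 2, the smallest αBB partition is defined and compared with an algorithm that has a local optimizer. The upper bound on the number of trials is proved in Sect. 3 and the lower bound in Sect. 4. The results are combined in Sect. 5, and conclusions are given in Sect. 6. Logarithms have base 2, and $\log^+t=\log\max\{1,t\}$.

## 2 Smallest partition of αBB

Let $f^*$ be the optimal value of (1), and define

$$h_0=(f-f^*)/\alpha,\qquad h_j=-g_j/\alpha_j\quad(j\ge1).$$

Then $-2\le h_j''\le2\kappa$ for all $j\ge 0$, and $\max_{j\ge0}h_j\ge0$ on $X$. A point $x$ is an *$\epsilon$-solution* if $h_j(x)\le\epsilon$ for all $j\ge0$. Except where $f^*$ is said to be given, the shift by $f^*$ is only notation and does not affect the decisions of an algorithm. An interval of length $l$ can be rescaled to $[0,1]$ by dividing all $h_j$ and $\epsilon$ by $l^2$.

With $K=1+\kappa$, the tangent parabolas

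$$s_j(x;y)=h_j(y)+h_j'(y)(x-y)-(x-y)^2$$

satisfy

$$0\le h_j(x)-s_j(x;y)\le K(x-y)^2.\tag{3}$$

Note that $s_j(x;y)+x^2$ is the tangent line at $y$ of the convex function $h_j(x)+x^2$.

For $[p,q]\subseteq X$, let $P_{pq}(x)=(x-p)(q-x)$. The αBB relaxation on $[p,q]$ minimizes $h_0-P_{pq}$ subject to $h_j-P_{pq}\le0$ for $j\ge1$. The interval is called *fathomed* if this relaxation is infeasible or has a value greater than $-\epsilon$. Equivalently,

$$F>P_{pq}\ \text{ on }[p,q],\qquad\text{where }F=\max\{h_0+\epsilon,h_1,\dots,h_J\}.\tag{4}$$

Since $F$ is continuous and positive, $X$ has a finite partition into fathomed intervals. Let $m^*$ be the least number of intervals in such a partition. A subinterval of a fathomed interval is fathomed, so such a partition exists with any number $m\ge m^*$ of intervals.

**Lemma 1** *For $J=0$, $m^*$ is the least number of points $y_i\in X$ for which $\max_i s_0(x;y_i)>-\epsilon$ on $X$.*

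*Proof* Let $[p,q]$ be fathomed, and let $y$ minimize the convex function $F-P_{pq}$ on it. The tangent line of this function at $y$ is $s_0(x;y)+\epsilon-P_{pq}(x)$, and it is positive on $[p,q]$. Hence one point per interval suffices.

Conversely, given $n$ such points, divide $X$ into at most $n$ intervals, on each of which one parabola $s_0(\cdot\,;y_i)$ is the largest. On such an interval $[p,q]$, the function $s_0(\cdot\,;y_i)+\epsilon-P_{pq}$ is affine, is positive at both ends, and does not exceed $F-P_{pq}$. This gives (4). □

For $J=0$, therefore, $m^*$ is also the size of the best DCU.

### 2.1 Branching algorithm

The following version of αBB for $J=0$ branches at the relaxed minimizer, a rule that goes back to Falk and Soland (1969). The local optimizer is assumed to be exact.

**Step 1** Initialization: start with the partition $\{X\}$ and solve the relaxation on $X$.

**Step 2** Repetition:

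1. Select an interval with the least relaxed value, $h^{\rm L}$. Let $h^{\rm U}$ be the least value of $h_0$ at the relaxed minimizers found so far.
2. If $h^{\rm U}-h^{\rm L}\le\epsilon$, terminate.
3. Otherwise split the interval at its relaxed minimizer and solve the two new relaxations.

For general $J$, the *verification problem* is also considered: given a number $c$, decide whether some feasible point has $f\le c$. For $c=f^*-\alpha\epsilon$, the function $F$ is then available. In this case, starting from $X$, an interval $[a,b]$ is split at a minimizer of the convex function $F-P_{ab}$ whenever the minimum is nonpositive.

### 2.2 Convergence

**Theorem 1**

1. *For $J=0$, the branching algorithm finds an $\epsilon$-solution with at most $12m^*+1$ calls of the local optimizer.*
2. *For any $J$, given $c=f^*-\alpha\epsilon$, the verification procedure proves that no feasible point has $f\le c$ with at most $6m^*+1$ calls.*

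*Proof* For part 1, consider the first $n$ splits. Let $\bar h\le0$ be the value of $h^{\rm L}$ at the last of them, and put $G=h_0-\bar h$. The values $h^{\rm L}$ are nondecreasing, and the stopping test failed before the last split. Hence, if $x$ splits $[a,b]$, then $x$ minimizes $G-P_{ab}$ on $[a,b]$ and

$$\epsilon<G(x)\le P_{ab}(x).$$

In particular, $a<x<b$.

Let $y<x<z$ be split points such that $x$ is not the earliest of the three. We claim that

$$G(x)\le P_{yz}(x).\tag{5}$$

By symmetry, assume that $z$ is earlier than $x$, so that $b\le z$. If $y\le a$, then $P_{ab}(x)\le P_{yz}(x)$, which gives (5). Otherwise $y$ later splits a subinterval of $[a,x]$, so $G(y)\le(y-a)(x-y)$. The minimality of $x$ then gives

$$G(x)\le P_{ab}(x)+G(y)-P_{ab}(y)\le(x-y)(b-x)\le P_{yz}(x).$$

Now let $[p,q]$ be fathomed and $P=P_{pq}$, so that $G+\epsilon>P$ on $[p,q]$. Divide the split points in $[p,q]$ into those with $P\le\epsilon$ and those with $P>\epsilon$. A triple as above in the first class would give $G(x)\le P_{yz}(x)\le P(x)\le\epsilon$, which is false. For a triple in the second class, the affine function $P-P_{yz}$ exceeds $\epsilon$ at $y$ and $z$. Then $G(x)>P(x)-\epsilon>P_{yz}(x)$, contrary to (5).

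Any four points contain such a triple, because one of the two middle points is later than the other. Each class thus has at most three points, and $n\le6m^*$. Each split costs two calls. At termination, $h^{\rm U}\le h^{\rm L}+\epsilon\le\epsilon$.

For part 2, a split point satisfies $0<F(x)\le P_{ab}(x)$, and the proof of (5) applies with $G=F$. A triple in a fathomed interval would give $F(x)\le P_{yz}(x)\le P(x)$, contrary to (4). Hence there are at most $3m^*$ splits, after which $F>0$ has been proved. □

## 3 DCU and CCF without a local optimizer

### 3.1 All-cuts algorithm

**Step 1** Initialization: let $x_1$ be the midpoint of $X$, and let $k=1$.

**Step 2** Generation of DCU and CCF: make a trial at $x_k$, and set

$$S_k(x)=\max_{i\le k}s_0(x;x_i),\qquad X_k=\{x\in X: s_j(x;x_i)\le0\ \text{ for } i\le k,\ 1\le j\le J\}.$$

**Step 3** Convergence test:

1. Let $h_k^{\rm L}=\min_{X_k}S_k$.
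2. Let $h_k^{\rm U}$ be the least $h_0(x_i)$ over those $i\le k$ with $h_j(x_i)\le\epsilon$ for all $j\ge1$, or $+\infty$ if there are none.
3. If $h_k^{\rm U}-h_k^{\rm L}\le\epsilon$, return a point attaining $h_k^{\rm U}$.
4. Otherwise let $x_{k+1}$ be any minimizer of $S_k$ on $X_k$, increase $k$, and go to Step 2.

The set $X_k$ is a finite union of closed intervals and $S_k$ is piecewise concave, so only endpoints and vertices need to be compared. Since $X_k$ contains the feasible set, $h_k^{\rm L}\le0$ and the returned point is an $\epsilon$-solution. The values $h_k^{\rm L}$ are nondecreasing.

For $J=0$, the trial points are those of Algorithm 1 of Chang et al. (2007), with their test on the interval length replaced by a test on the gap. For $J\ge1$, their Algorithm 2 generates only one parabola per trial. This difference is examined in Sect. 5.

### 3.2 Convergence

Suppose that the test fails at iterations $1,\dots,n$. In this subsection, the trial points are $x_1,\dots,x_n$. Put

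$$\bar h=h_n^{\rm L},\qquad G=\max\{h_0-\bar h,h_1,\dots,h_J\},\qquad \Lambda(x)=G(x)+x^2 .$$

Then $G\ge0$, $G+\epsilon\ge F$, and $\Lambda$ is convex. For each $i$, choose an index $j$ attaining the maximum in $G(x_i)$, and let $\lambda_i=h_j'(x_i)+2x_i$. This is a subgradient of $\Lambda$ at $x_i$.

**Lemma 2** *Every trial point has $G(x_i)>\epsilon$. For $i<k\le n$,*

$$G(x_k)\le K(x_k-x_i)^2,\tag{6}$$

$$G(x_k)\le(\lambda_k-\lambda_i)(x_k-x_i).\tag{7}$$

*Proof* Either $h_j(x_i)>\epsilon$ for some $j\ge1$, or $h_0(x_i)-\bar h\ge h_n^{\rm U}-h_n^{\rm L}>\epsilon$.

The choice of $x_k$ gives $s_0(x_k;x_i)\le h_{k-1}^{\rm L}\le\bar h$ and $s_j(x_k;x_i)\le0$ for $j\ge1$. Together with (3), this proves (6). For the index chosen at $x_i$, the same inequality reads $\Lambda(x_i)+\lambda_i(x_k-x_i)\le x_k^2$. Substituting $\Lambda(x_i)\ge\Lambda(x_k)+\lambda_k(x_i-x_k)$ proves (7). □

In particular, the trial points are distinct, and $\lambda_i$ increases with $x_i$.

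**Lemma 3** *Let $Y$ be a set of trial points in an interval of length $l$, and let $T$ be the difference between the largest and the smallest $\lambda_i$ on $Y$. Suppose that $\Phi-\Lambda$ is affine and that $0<\delta\le\Phi\le3G$ on $Y$. Then*

$$|Y|\le20+6\log^+B,\qquad\text{where }B=\min\{Kl^2,Tl\}/\delta .$$

*Proof* Assume $|Y|\ge2$ and discard the earliest point. By (6) and (7), the remaining points have $\Phi\le3B\delta$. The distance $d\le l$ between two of them satisfies $\delta/3\le Kd^2$ and $\delta/3\le Td$. Therefore $l/d\le3B$.

Add the slope of $\Phi-\Lambda$ to each $\lambda_i$ to obtain subgradients of $\Phi$. Let $y_1<\dots<y_\nu$ be the remaining points at which this subgradient is nonnegative. Denote the subgradients by $\psi_i$, and put $\Phi_i=\Phi(y_i)$ and $d_i=y_{i+1}-y_i$. Convexity and (7) give

$$\Phi_{i+1}-\Phi_i\ge\psi_id_i\ge0,\qquad(\psi_{i+1}-\psi_i)d_i\ge\min\{G(y_i),G(y_{i+1})\}\ge\Phi_i/3 .$$

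Thus $\psi_2\ge\delta/(3l)$, and for $i\ge2$,

$$\Big(\frac{\psi_{i+1}}{\psi_i}-1\Big)\Big(\frac{\Phi_{i+1}}{\Phi_i}-1\Big)\ge\frac13 .$$

Both factors are nonnegative, so their sum is at least $2/\sqrt3$, and $\Phi_{i+1}\psi_{i+1}\ge2\Phi_i\psi_i$. If $\nu\ge3$, it follows that

$$2^{\nu-3}\frac{\delta^2}{3l}\le\Phi_{\nu-1}\psi_{\nu-1}\le\frac{\Phi_\nu^2}{d_{\nu-1}}\le\frac{27B^3\delta^2}{l}.$$

Hence $\nu\le3+\log81+3\log^+B$. By reflection, the same bound holds for the points with negative subgradients. Finally, $1+2(3+\log81)<20$. □

**Theorem 2** *Let problem (1) be feasible and satisfy (2). Let $m\ge m^*$ be an integer and $R=\Delta x/(m\sqrt\epsilon)$. The all-cuts algorithm terminates, and its number of trials $N$ satisfies*

$$N\le m\big(57+12\log K+2\log\log(2+R)\big),\tag{8}$$

$$N\le m\big(81+36\log(1+R)\big)+12\log K.\tag{9}$$

*For $J=0$, the term $2\log\log(2+R)$ in (8) can be omitted.*

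*Proof* Fix a partition into $m$ fathomed intervals. It suffices to bound $n+1$ by the stated expressions.

*Proof of (8).* Take an interval of the partition, of length $l$, and rescale it to $[0,1]$. The accuracy becomes $\epsilon'=\epsilon/l^2$. Let $P(x)=x(1-x)$ and $t=\min\{x,1-x\}$. At a trial point in $[0,1]$,

$$2G>G+\epsilon'>P\ge t/2.\tag{10}$$

The points with $t\ge1/(8K)$ therefore have $G>\delta:=1/(32K)$. Lemma 3 applies to them with $\Phi=G+\epsilon'-P+\delta$ and $B\le32K^2$. Their number is at most $50+12\log K$.

Next, let $x<x'$ be trial points in $[0,1/(8K))$. Applying (6), (10) and $G>\epsilon'$ to the later of the two gives

$$\max\{x/4,\ \epsilon'\}<Kx'^2 .$$

List the values $v=4Kx$ of these points as $1/2>v_1>\dots>v_\nu$. Then $v_{i+1}<v_i^2$, so $v_i<2^{-2^{i-1}}$. Also $v_{\nu-1}>\sqrt{\epsilon'}$ if $\nu\ge2$. Hence

$$\nu\le2+\log\log(2+l/\sqrt\epsilon).$$

The other end of the interval is symmetric. Summing over the partition and using the concavity of $\log\log(2+t)$ proves (8).

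*The case $J=0$.* It suffices to show that $\nu\le3$, since each interval then contains at most $56+12\log K$ points. Suppose that $\nu\ge4$, and put $\theta=1/(16K)\le1/32$. Since $v_2<1/4$, three trial points lie in $[0,\theta)$. By Lemma 2, one of them, $y$, satisfies $\epsilon'<G(y)\le K\theta^2=\theta/16$.

Here $G=h_0-\bar h$ and $|G''|\le2K$. From $G+\epsilon'>P$ and Taylor's formula,

$$\frac{7\theta}2-\frac\theta{16}<G(4\theta)\le\frac\theta{16}+G'(y)(4\theta-y)+\theta .$$

Thus $G'(y)>1/2$, and so $G'>1/4$ on $Z=[-\theta,\theta]\cap X$. If $-\theta\in X$, then $G(-\theta)<\theta/16-\theta/4<0$, which is impossible. Hence $Z=[x_{\rm L},\theta]$. Moreover, every parabola $s_0(\cdot\,;y')$ with $y'\in Z$ has derivative at least $1/4-4\theta>0$ on $Z$.

Let $x_i$ be the earliest trial point in $Z$, and let $x_k$ be a later one in $Z$. Since $s_0(x_k;x_i)\le\bar h<s_0(x_i;x_i)$, we have $x_k<x_i$. On $[x_{\rm L},x_i]$, the parabolas generated to the right of $x_i$ do not exceed $s_0(\cdot\,;x_i)$, by the convexity of $h_0+x^2$. Therefore $S_{k-1}$ is strictly increasing on $[x_{\rm L},x_i]$, which forces $x_k=x_{\rm L}$. So $Z$ contains at most two trial points, a contradiction.

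*Proof of (9).* Rescale $X$ to $[0,1]$, so that $1/\epsilon=m^2R^2$. Consider the trial points with $\lambda_i>4$, and let $y$ be the leftmost. For $x\ge y$, the subgradient inequality gives

$$G(x)\ge(x-y)(4-x-y)\ge(x-y)^2.$$

Lemma 3 applies with $\Phi=G+(x-y)^2$ and $\delta=\epsilon$. It bounds the number of these points by $20+6\log^+(Km^2R^2)$. By reflection, the same bound holds for the points with $\lambda_i<-2$.

To the remaining points in each interval $[p,q]$ of the partition, apply Lemma 3 with $\Phi=G+2\epsilon-P_{pq}$ and $\delta=\epsilon$. Their number is at most $20+12\log(1+\sqrt{Tl/\epsilon})$. Over the partition, the lengths $l$ sum to 1 and the ranges $T$ sum to at most 6. By the Cauchy–Schwarz inequality and concavity, the total is at most $20m+12m\log(1+3R)$. Altogether,

$$n+1\le41+12\log K+24\log^+(mR)+20m+12m\log(1+3R).$$

Now (9) follows from $\log^+(mR)\le m-1+\log(1+R)$ and $12\log3<20$. □

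## 4 Lower bound for all algorithms

In this section, a trial at $x$ may return any information determined by the restrictions of $f$ and the $g_j$ to arbitrarily small neighborhoods of $x$. This includes all existing derivatives. An algorithm may be randomized and may know $X,\alpha,\alpha_j,\kappa,\epsilon$ and $m$.

An algorithm is called *valid* if it returns an $\epsilon$-solution with probability at least $2/3$ on every feasible problem satisfying (2). For the verification problem, it must give the correct answer with that probability.

### 4.1 Hidden points

Fix a $C^\infty$ function $\chi$ with values in $[0,1]$, with support in $(-1,1)$, and with $\chi=1$ on $[-1/2,1/2]$. Fix $0<\tau\le1/8$ such that $\tau|\chi'|\le1/8$ and $\tau|\chi''|\le1/8$.

Take positive radii with $\rho_0\le1/2$ and $\rho_{k+1}\le\tau\rho_k/2$, a center $z_0$, and signs $\omega_1,\dots,\omega_r\in\{-1,1\}$. Define

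$$z_{k+1}=z_k+2\omega_{k+1}\rho_{k+1},\qquad I_k=[z_k-\rho_k,z_k+\rho_k],$$

$$u(x)=x-\sum_{k=0}^{r-1}(z_{k+1}-z_k)\,\chi\Big(\frac{x-z_k}{\rho_k}\Big).\tag{11}$$

The two possible intervals $I_{k+1}$ are disjoint and lie in the middle half of $I_k$. Thus $u(x)=x$ outside $I_0$, and $u(x)-z_0=x-z_r$ on $I_r$. On $I_k\setminus I_{k+1}$, where $k<r$,

$$u(x)-z_0=x-z_k-(z_{k+1}-z_k)\,\chi\big((x-z_k)/\rho_k\big).$$

It follows that $|u'-1|\le1/8$ and that $u$ maps $I_0$ onto itself. On the *block* $|x-z_0|\le1/2$,

$$\tfrac78t\le|u(x)-z_0|\le\tfrac12,\qquad\text{where }t=|x-z_r|<1.\tag{12}$$

Two choices of radii are used.

- *Geometric radii:* $\rho_{k+1}=\tau\rho_k/2$. On $I_k\setminus I_{k+1}$, $|u-z_0|\le9\rho_k/8$ and $|u''|\le1/(8\rho_k)$. Hence the second derivative of $(u-z_0)^2/2$, which is $u'^2+(u-z_0)u''$, lies in $[1/2,3/2]$.
- *Quadratic radii:* $\rho_{k+1}=\tau\rho_k^2/2$. Then $|u''|\le1/8$.

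The construction is repeated in $n$ blocks with centers $z_0=1,\dots,n$, each with its own signs. From now on, $u(x)$ is $x$ minus all $n$ sums in (11). When $n>1$, we take $\rho_0\le1/8$. A *dip* of depth $D$ in a block replaces $f$ by $f-D\chi((x-z_r)/\rho_r)$. It changes $f''$ by at most $D/(8\tau\rho_r^2)$.

**Lemma 4** *Let $\alpha=\alpha_j=1$. Consider a family of problems whose functions have the form $W\circ u$, with the outer functions and $X$ independent of the signs. Suppose that:*

1. *all problems in the family have the same optimal value $f^*$, and $f\ge f^*-\epsilon$ wherever all $g_j\ge-\epsilon$;*
2. *in every block, $z_r$ is feasible and $f(z_r)-D<f^*-2\epsilon$;*
3. *the problems satisfy (2), both without a dip and with a dip of depth $D$ in any one block.*

*Then every valid algorithm makes at least $nr/6-1$ trials in expectation on some problem of the family without a dip. The same holds for verification with $c=f^*-\epsilon$.*

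*Proof* Count the returned point, if there is one, as an additional trial. Say that a block is *hit* if a trial lies in its interval $I_r$.

Fix the signs and a block. With a dip in this block, the optimal value is below $f^*-2\epsilon$, so every $\epsilon$-solution lies in $I_r$. The dip also changes the answer to the verification problem. With the same random choices, the runs with and without the dip coincide until the block is hit. For either task, validity thus implies that the run without the dip hits the block with probability at least $1/3$.

Now choose all signs independently and uniformly, and use no dip. After a trial at a point $x$ in the interval $I_0$ of a block, reveal the signs $\omega_1,\dots,\omega_k$ of that block, where $k$ is the least index with $x\notin I_k$. Reveal all $r$ signs if $x\in I_r$. The revealed signs determine $u$ near $x$, and hence the result of the trial. Conditionally on the past, the unrevealed signs remain independent and uniform.

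Suppose that $d$ signs of the block are known before the trial. More than $i$ new signs are revealed only if $x\in I_{d+i}$. This has conditional probability at most $2^{-i}$, because the $2^i$ possible intervals are disjoint. Each trial therefore reveals at most $\sum_{i\ge0}2^{-i}=2$ new signs in conditional expectation.

All $r$ signs of a hit block are revealed. Summing over the trials gives $nr/3\le2(\mathbb E N+1)$, where $N$ is the number of actual trials. Some choice of the signs attains at least this average. □

### 4.2 Hard problems

**Theorem 3** *There are absolute constants $c_0>0$ and $m_0$ with the following property. Let $\kappa\ge1$, $m\ge m_0$ and $R=\Delta x/(m\sqrt\epsilon)\ge1$. For every $J$ and every valid algorithm, there is a feasible $C^\infty$ problem satisfying (2), with $m^*\le m$, on which the expected number of trials is at least $c_0\Gamma_J$, where*

$$\Gamma_0=m\log(1+\min\{\kappa,R\})+\log\kappa,\qquad\Gamma_J=\Gamma_0+m\log\log(2+R)\quad(J\ge1).$$

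*The same holds for the verification problem with $c=f^*-\alpha\epsilon$.*

*Proof* It suffices to obtain each of the three terms separately. Unused constraints are taken to be positive constants. Let

$$M=\lceil64\tau^{-3/2}\rceil,\qquad m_0=96M,\qquad n=\lfloor m/(8M)\rfloor\ge12 .$$

For $r\ge1$, we then have $nr/6-1\ge nr/12\ge1$.

The problems are built with $\alpha=\alpha_j=1$ on an interval of length $l\le2n$, and are then rescaled to the given data. The accuracy on the interval of construction is

$$\epsilon=\frac{l^2}{m^2R^2}\le\frac{2^{-16}\tau^3}{R^2}.\tag{13}$$

Note also that, on an interval $[p,q]$ lying on one side of $z_r$,

$$P_{pq}(x)\le(q-p)\,t,\qquad t=|x-z_r|.\tag{14}$$

*Family 1: the term $m\log(1+\min\{\kappa,R\})$.* Put $\sigma=\min\{\kappa,\sqrt R\}\ge1$. Let $W$ be an even $C^\infty$ function of period 1, with $W(0)=0$, such that $W'$ is concave on $[0,1/2]$ and

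$$W'(x)=\sigma x\ \text{ on }[0,1/(8\sigma)],\qquad W'(x)=\tfrac12-x\ \text{ on }[3/8,1/2].$$

Such a derivative is obtained by smoothing the corner of $\min\{\sigma x,1/2-x\}$, which lies in $[1/(4\sigma),1/4]$. Then $-1\le W''\le\sigma$ and $W(1/2)\le1/8$. By concavity, $W'\ge1/8$ on $[1/(8\sigma),3/8]$. Integration gives $W(x)\ge\min\{\sigma x^2,x\}/32$ on $[0,1/2]$.

Use geometric radii with $\rho_0=1/(8\sigma)$, and let $r\ge1$ be the largest index with $\rho_r\ge\rho_1/\sigma$. Put $D=\tau\rho_r^2$ and $\eta=D/4$. By (13) and $\sigma^4\le R^2$,

$$\eta\ge2^{-10}\tau^3\sigma^{-4}\ge\epsilon.$$

Let $f=W\circ u$ on $[1/2,n+1/2]$. Continue $f$ to the left by the parabola $W(1/2)-(x-1/2)^2/2$, up to the point $x_{\rm L}$ where it equals $-\eta$. The function $f$ is smooth, the domain has length at most $n+1$, and $f^*=-\eta$.

On each $I_0$ we have $f=\sigma(u-z_0)^2/2$, so $\sigma/2\le f''\le3\sigma/2$ there. A dip changes $f''$ by at most $1/8$. Also $f(z_r)-D=-4\eta<f^*-2\epsilon$. Hence Lemma 4 applies.

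It remains to bound $m^*$. Here $F=f+\eta+\epsilon$. The interval $[x_{\rm L},1/2]$ is fathomed, because on it

$$f+\eta=\tfrac12(x-x_{\rm L})(1-x-x_{\rm L})\ge(x-x_{\rm L})(\tfrac12-x).$$

In each block, (12) gives $f\ge\min\{\sigma t^2,t\}/64$. Cut the block at $z_r$ and at those of its points where $t=\sigma^{-2}$ or $t=\sigma^{-1}$. Divide each of the at most six parts into $M$ equal intervals. On each such interval $[p,q]$, one of the following holds:

- if $t\le\sigma^{-2}$, then $P_{pq}\le\sigma^{-4}/(4M^2)\le\eta$;
- if $\sigma^{-2}\le t\le\sigma^{-1}$, then (14) gives $P_{pq}\le t/(\sigma M)\le\sigma t^2/64\le f$;
- if $t\ge\sigma^{-1}$, then (14) gives $P_{pq}\le t/M\le f$.

All these intervals are fathomed, so $m^*\le6Mn+1\le m$. Finally, $r=1+\lfloor\log\sigma/\log(2/\tau)\rfloor$ and $\sigma^2\ge\min\{\kappa,R\}$. The bound $nr/12$ thus has the required order.

*Family 2: the term $\log\kappa$.* If $\kappa<m^2R^2$, then $\log\kappa\le4m\log(1+\min\{\kappa,R\})$, and Family 1 suffices. Otherwise use a single block $X=[1/2,3/2]$, so that $\kappa\epsilon\ge1$. Take geometric radii with $\rho_0=1/2$, and let $f=\kappa(u-1)^2/2$. Then $f^*=0$ and $\kappa/2\le f''\le3\kappa/2$.

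Let $r\ge1$ be the largest index with $\rho_r\ge\rho_1/\sqrt\kappa$, and put $D=\tau\kappa\rho_r^2\ge\tau^3/16>2\epsilon$. A dip changes $f''$ by at most $\kappa/8$, so Lemma 4 applies with one block. By (12),

$$F\ge\kappa t^2/4+\epsilon\ge t\sqrt{\kappa\epsilon}\ge t.$$

By (14) and $F>0$, the two intervals on either side of $z_r$ are fathomed, so $m^*\le2$. Since $r\ge\log\kappa/(2\log(2/\tau))$, the bound $r/6-1$ gives the required term. The subtracted 1 is absorbed by the bound from Family 1.

*Family 3: the term $m\log\log(2+R)$ for $J\ge1$.* Let $W$ be a $C^\infty$ function with $W(x+1)=-W(x)$ and $W(x)=x/8$ on $[-1/4,1/4]$. On $[0,1]$, choose $W''$ with values in $[-1,0]$, supported in $(1/4,3/4)$, symmetric about $1/2$, and with integral $-1/4$. Then $|W(x)|\ge\operatorname{dist}(x,\mathbb Z)/16$.

Use quadratic radii with $\rho_0=1/8$, and let

$$f=g_1=W\circ u\quad\text{on }X=[1/2,n+1/2].$$

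On each $I_0$ we have $f=\pm(u-z_0)/8$, so $|f''|\le1$ everywhere. Every $z_r$ is feasible and $f(z_r)=f^*=0$. Condition 1 of Lemma 4 holds because $f=g_1$.

Let $r\ge1$ be the largest index with $\rho_r\ge\rho_1/R$, and put $D=\tau\rho_r^2$. By (13), $D\ge2^{-14}\tau^3/R^2\ge4\epsilon$. A dip changes $f''$ by at most $1/8$ and leaves $g_1$ unchanged. Hence Lemma 4 applies.

By (12), $F\ge|f|\ge t/20$. In every block, divide each side of $z_r$ into $M$ equal intervals. These are fathomed by (14) and $F>0$, so $m^*\le2Mn\le m$.

Finally, $\tau\rho_k/2=(\tau/16)^{2^k}$, so $\rho_{r+1}<\rho_1/R$ implies

$$2^{r+1}\log(16/\tau)>\log(2+R).$$

Together with $r\ge1$, this shows that $r$ is at least a constant multiple of $\log\log(2+R)$. The bound $nr/12$ completes the proof. □

## 5 Results and discussion

Use (8) when $\kappa\le R$ and (9) when $\kappa>R$. Together with Theorem 3, this gives the main result.

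**Corollary 1** *Let $\kappa\ge1$, $m\ge m_0$ and $R\ge1$. Among valid algorithms, the least possible worst-case expected number of trials, over feasible problems satisfying (2) with $m^*\le m$, lies between two absolute positive multiples of $\Gamma_J$. The all-cuts algorithm attains this order.*

Table 1 compares the two kinds of methods when the accuracy is fine enough that $R\ge\kappa$.

**Table 1** Worst-case cost for $m^*\le m$, where $m\ge m_0$ and $R\ge\kappa$

| Task | Calls of a local optimizer | Optimal order of the number of trials |
|---|---|---|
| Optimization, $J=0$ | at most $12m+1$ | $m\log(1+\kappa)$ |
| Verification, $J\ge1$ | at most $6m+1$ | at least $m\log(1+\kappa)+m\log\log(2+R)$ |
| Optimization, $J\ge1$ | not determined here | $m\log(1+\kappa)+m\log\log(2+R)$ |

For $J=0$, Lemma 1 shows that the best achievable worst-case ratio between the number of trials and the size of the best DCU has order $\log(1+\kappa)$. Thus the constant-factor theorem of Hansen et al. (1991) has no analogue for the DCU that is uniform in $\kappa$, however the trial points are chosen. For $J\ge1$, Family 3 shows that the $\log\log$ cost of quadratic convergence may have to be paid separately at a number of boundary points proportional to $m$.

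Theorem 2 also gives a global form of linear convergence. Let $J=0$ and $h_0(x)\ge\beta(x-x^*)^2$ on $X$, with $\beta>0$. Define $\varrho>1$ by $(\varrho-1)^2=4\beta\varrho$, and cut $X$ at the distances $0,\sqrt\epsilon,\varrho\sqrt\epsilon,\varrho^2\sqrt\epsilon,\dots$ from $x^*$. The resulting intervals are fathomed, since $(t-p)(q-t)\le t^2(q-p)^2/(4pq)$ for $0<p<q$. Hence

$$N\le(57+12\log K)\Big(4+\frac{2\log^+(\Delta x/\sqrt\epsilon)}{\log\varrho}\Big).$$

No convexity near $x^*$ is needed.

Some change to the constrained method of Chang et al. (2007) is necessary for Theorem 2. After an initial DCU at the midpoint, their Algorithm 2 updates the DCU only at points that pass the feasibility test. Consider $0<\epsilon<1/6$ and

$$X=[0,40],\qquad f(x)=2x+2\sin x,\qquad g_1(x)=\tfrac13\max\{1-x,0\}^3-2\epsilon .$$

Here (2) holds with $\alpha=\alpha_1=\kappa=1$, and $f^*=0$. Since $f(x)\ge x$, the unit intervals are fathomed and $m^*\le40$.

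With feasibility tolerance $\epsilon$, Algorithm 2 generates parabolas of the DCU only at $20$ and in $[0,1)$. At a point of $[30,40]$, each of them is at most $42+4d-d^2\le-18$, where $d\ge10$ is the distance from its trial point. The gap therefore cannot close until all of $[30,40]$ has been cut off. A CCF generated in $[0,1)$ removes none of this interval, and any other CCF removes a length of at most $2\sqrt{2\epsilon}$. Thus Algorithm 2 needs at least $5/\sqrt{2\epsilon}$ trials to close the gap, while (8) is $O(\log\log(1/\epsilon))$.

The all-cuts algorithm uses $2J+2$ function and derivative evaluations per trial. This is at most twice the cost of a trial of Algorithm 2 after the first. It does require that $f$ can be evaluated at infeasible points.

## 6 Conclusion

For feasible univariate problems satisfying (2), with $m\ge m_0$ and $R\ge1$, the optimal worst-case number of trials has been determined up to absolute constants in terms of the smallest αBB partition. Without constraints, the trial sequence of the DCU method already has the optimal order. With constraints, the optimal order is attained once all cuts are generated at every trial. Neither randomization nor higher derivatives improve these orders.

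The constants have not been optimized. The lower bound concerns information obtained from trials, so it does not cover methods that recompute $\alpha$ from the formula of $f$. It remains open here whether $O(m^*)$ calls of a local optimizer suffice for constrained problems whose optimal value is not given.
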